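# Balanced $k$-Cuts of High-Dimensional Spheres and the Leading Constant in Kelvin's Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Balanced $k$-cut criteria are meant to produce $k$ clusters of comparable size with a small cut. We determine the cost of balance for neighborhood graphs of large uniform samples from the sphere $\mathbb S^d$, when $d$ and $k$ are both large and otherwise unrelated. For the Asymmetric Ratio Cheeger Cut, keeping a fraction $\theta$ of the points in clusters of size $O(n/k)$ raises the optimal value by the factor $1+(\sqrt2-1)\theta+o(1)$. Hence every optimal partition puts almost all points into oversized clusters. The main step is a sharp isoperimetric inequality for partitions into many cells. It also determines the leading term in Kelvin's problem as $d\to\infty$: the least surface area per cell of a partition of $\mathbb R^d$ into unit volumes is $(\sqrt2+o(1))$ times that of a ball of unit volume. Voronoi cells of suitable lattices attain this value.

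## 1 Introduction

A balanced $k$-cut criterion divides the cut of each cluster by a measure of its size and sums the ratios. For $k=2$ such criteria have exact continuous relaxations based on total variation [1]. For $k>2$, Bresson, Laurent, Uminsky and von Brecht [2] introduced the Asymmetric Ratio Cheeger Cut, whose balancing function peaks at size $n/k$. Rangapuram, Mudrakarta and Hein [3] gave a tighter relaxation and a descent method that finds better cuts. In several of their experiments, however, the best cut had a high clustering error. This raises a question that better optimization cannot answer: is the optimal balanced $k$-cut balanced?

For large samples, graph cuts converge to perimeters [4], and the question becomes one about optimal partitions. In the plane, the honeycomb minimizes perimeter among partitions into equal areas [5]. It is also asymptotically optimal for the sum of Cheeger constants of convex cells [6], and for the largest Cheeger constant of arbitrary cells [7]. The equal-volume question in higher dimensions is Kelvin's problem. Let $s_d\sim\sqrt{2\pi e d}$ be the surface area of a ball of unit volume. The isoperimetric inequality gives the lower bound $s_d$ per cell, and Minkowski–Hlawka lattices give tiles of surface area at most $(2+o(1))s_d$; see [8]. Even $\mathbb Z^d$ has tiles of surface area $O(\sqrt d)$ [9, 10]. To our knowledge, the lower bound had not been improved by a constant factor as $d\to\infty$.

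In this paper we show that the correct factor is $\sqrt2$. This holds in $\mathbb R^d$ as $d\to\infty$, and for $k$ equal cells on $\mathbb S^d$, with caps in place of balls, as $\min\{d,k\}\to\infty$. We deduce the exact asymptotic trade-off between balance and the criterion of [2, 3] for uniform data on the sphere.

The lower bound uses the Gaussian multi-bubble theorem of Milman and Neeman [11]. Applied directly to the cones over the cells, that theorem is sharp for our purpose only when $\log k=o(d)$. We apply it instead in a small Gaussian window around a random point. At the right width the window sees many cells, and spherical rearrangement bounds their number sharply for all large $k$.

## 2 Balanced Graph Cuts on the Sphere

Let $\mu$ be the uniform probability measure on $\mathbb S^d\subset\mathbb R^{d+1}$, $d\ge2$, and let $\omega_d$ be the volume of the unit ball of $\mathbb R^d$. The perimeter of $E\subset\mathbb S^d$ is normalized as $P(E)=\mathcal H^{d-1}(\partial^*E)/|\mathbb S^d|$.

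Partitions of the sphere have finitely many cells $E_l$, each of positive measure and finite perimeter. Cells need not be connected. The sum $\sum_lP(E_l)$ counts each interface twice. A set is *elementary* if it is a finite Boolean combination of caps.

### 2.1 Balanced $k$-cuts

Let $V$ consist of the first $n$ points of an i.i.d. sequence with law $\mu$. Join two points by an edge of weight one if their distance is at most $\varepsilon=\varepsilon_n$, where
$$\varepsilon\to0,\qquad n\varepsilon^d/\log n\to\infty. \tag{1}$$
Following [3], the balanced $k$-cut problem is to minimize
$$\mathrm{BCut}(C_1,\dots,C_k)=\sum_{l=1}^k\frac{\mathrm{cut}(C_l,\overline{C_l})}{\hat S(C_l)}$$
over partitions of $V$ into $k$ nonempty sets. The three standard balancing functions are

- $\hat S(C)=|C|$ (Ratio Cut),
- $\hat S(C)=\min\{|C|,|\overline C|\}$ (Ratio Cheeger Cut),
- $\hat S(C)=\min\{(k-1)|C|,|\overline C|\}$ (Asymmetric Ratio Cheeger Cut).

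### 2.2 Caps

Let $I(v)$ be the perimeter of a cap of measure $v$, and put $\varphi(v)=I(v)/v$. The spherical isoperimetric inequality says that $P(E)\ge I(\mu(E))$. If the cap has radius $r$, then $I'(v)=(d-1)\cot r$. Thus $I$ is concave and $\varphi$ is decreasing. Moreover, $I\le I(1/2)\le\sqrt d/2$.

Fix a pole and let $\vartheta(y)$ be the angle between $y\ne0$ and the pole.

**Lemma 1.** *Consider a sequence with $d\to\infty$ and $v\to0$. Let $r$ be the radius of a cap of measure $v$, and put*
$$D=d\cos^2r,\qquad \xi(y)=D\log\frac{\tan\vartheta(y)}{\tan r},$$
*with $\xi=+\infty$ if $\vartheta\ge\pi/2$. For fixed $t\in\mathbb R$ and $c,\tau>0$ the following hold.*

*(a) $\mu\{\xi\le t\}/v\to e^t$, $\ \varphi(cv)\sim d\cot r$, and $\varphi(v)/\sqrt d\to\infty$.*

*(b) Let $U$ be uniform on the polar cap of measure $2v$, let $Z$ be an independent standard Gaussian vector in $\mathbb R^{d+1}$, and let $\sigma=\tau\tan r/d$. Then $\xi(U+\sigma Z)$ converges in law to*
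$$\log2-\mathsf E+\tau\mathsf N+\tau^2/2,$$
*where $\mathsf E$ and $\mathsf N$ are independent standard exponential and normal variables.*

**Proof:** A coordinate of a uniform point, multiplied by $\sqrt d$, is asymptotically standard normal. Since $v\to0$, this forces $D\to\infty$.

On the upper hemisphere, $w=\log\tan\vartheta$ has a density $f(w)$ proportional to $\sin^d\vartheta\cos\vartheta$. We have
$$(\log f)'=d\cos^2\vartheta-\sin^2\vartheta,$$
which decreases in $w$. Both $\log\sin\vartheta$ and $\log\cos\vartheta$ are $1$-Lipschitz in $w$.

Put $w_0=\log\tan r$. It follows that $f(w_0+t/D)/f(w_0)\to e^t$ locally uniformly, and that this quotient is at most $e^{t/2}$ for $t<0$ once $D\ge 2$. By dominated convergence,
$$\mu\{\xi\le t\}=(e^t+o(1))f(w_0)/D .$$
The perimeter of this cap is $f(w)/(\sin\vartheta\cos\vartheta)$, evaluated at its boundary. Its ratio of perimeter to measure is therefore asymptotic to $D/(\sin r\cos r)=d\cot r\ge\sqrt{dD}$. This proves (a), and shows that $\xi(U)\to\log2-\mathsf E$ in law.

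For (b), write $\vartheta=\vartheta(U)$. The polar component of $U+\sigma Z$ is $\cos\vartheta+\sigma Z_0$. The squared length of its transverse component is
$$\sin^2\vartheta+2\sigma Z_1\sin\vartheta+\sigma^2|Z'|^2.$$
Here $(Z_0,Z')$ is standard Gaussian in $\mathbb R\times\mathbb R^d$, independent of $\vartheta$, and $Z_1$ is the first coordinate of $Z'$. Now
$$\frac{D\sigma}{\cos r}=\tau\sin r,\qquad \frac{D\sigma}{\sin r}=\tau\cos r,\qquad \frac{D\sigma^2}{\sin^2r}=\frac{\tau^2}{d}.$$
All relative perturbations are thus of order $1/D$ in probability. Expanding the logarithms gives
$$\xi(U+\sigma Z)=\xi(U)+\tau(Z_1\cos r-Z_0\sin r)+\tau^2/2+o(1)$$
in probability. $\square$

In particular, $\varphi(c/k)\sim\varphi(1/k)$ for fixed $c$ as $\min\{d,k\}\to\infty$. Shrinking a small cap by a constant factor hardly changes its ratio.

## 3 A Sharp Isoperimetric Inequality for Partitions into Many Cells

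In this section we show that cells which fill the sphere need $\sqrt2$ times the perimeter of caps. Let $\gamma$ be the standard Gaussian measure and $P_\gamma$ the perimeter weighted by its density. We use two published results.

**Gaussian multi-bubble theorem** [11]. Let $2\le q\le N$ and let $(p_1,\dots,p_q)$ be a positive probability vector. There is $a\in\mathbb R^q$ such that the sets
$$A_l^*=\{z\in\mathbb R^N: z_l+a_l=\max_{j\le q}(z_j+a_j)\}$$
satisfy $\gamma(A_l^*)=p_l$. They minimize $\sum_lP_\gamma(A_l)$ among all partitions of $\mathbb R^N$ with these measures.

**Spherical rearrangement** [12]. Let $K$ be bounded and nondecreasing. Among sets $A,B\subset\mathbb S^d$ of given measures, $\int_A\int_BK(\langle x,y\rangle)\,d\mu\,d\mu$ is maximized by concentric caps.

Let $G_m$ be the expected maximum of $m$ independent standard normal variables, so that $G_m\sim\sqrt{2\log m}$.

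**Lemma 2.** *Let $(A_l)$ be a finite partition of a Gaussian space of any dimension into sets of locally finite perimeter. Let $t$ be the total measure of the cells with $\gamma(A_l)\le1/M$. For every integer $m\ge1$,*
$$\sum_lP_\gamma(A_l)\ge\sqrt2\,(t-m/M)\,G_m .$$

**Proof:** We may assume that $t>m/M$, that all $p_l=\gamma(A_l)$ are positive, and that there are at least two cells. Taking a product with a Euclidean space changes neither measures nor perimeters. We may therefore assume $N\ge q$ and replace $A_l$ by $A_l^*$.

The outer normals of $A_l^*$ are $(e_j-e_l)/\sqrt2$. The divergence theorem gives $P_\gamma(A_l^*)=\sqrt2\int_{A_l^*}z_l\,d\gamma$. Thus
$$\sum_lP_\gamma(A_l^*)=\sqrt2\,\mathbb E Z_L,$$
where $L$ maximizes $Z_l+a_l$. If $L'$ is any random index with law $p$, then $\mathbb Ea_{L'}=\mathbb Ea_L$, and hence $\mathbb EZ_{L'}\le\mathbb EZ_L$.

On the small cells, the weights $p_l/t$ sum to one and are at most $1/m$. They are therefore a mixture of uniform distributions on $m$-element sets. With probability $t$, draw a set from this mixture independently of $Z$, and let $L'$ maximize $Z_l$ within it. Otherwise draw $L'$ from the remaining cells in proportion to $p_l$, independently of $Z$. Then $L'$ has law $p$ and $\mathbb EZ_{L'}=tG_m$. $\square$

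The following inequality is the main result of this section. It allows large cells, which is essential in Section 4.

**Theorem 1.** *For every $\delta>0$ there is $N_0$ such that the following holds for $d\ge N_0$ and $0<v\le1/N_0$. If $(E_l)$ is a partition of $\mathbb S^d$ whose cells of measure at most $v$ have total measure $\theta$, then*
$$\sum_lP(E_l)\ge(\sqrt2\,\theta-\delta)\,\varphi(v).$$

**Proof:** It suffices to treat a sequence with $d\to\infty$ and $v\to0$. Merging cells does not increase the left side. By merging small cells greedily, we may assume that the cells with measure in $[v,2v]$ have total measure at least $\theta-v$.

Fix a small $\eta>0$. Put
$$M=e^{(1-\eta)\tau^2/2},\qquad m=\lfloor\eta M\rfloor,$$
and fix $\tau$ so large that
$$G_m\ge(1-\eta)\tau,\qquad \mathbb P\big(\tau\mathsf N-\mathsf E+\tau^2/2\le\log M\big)<\eta. \tag{2}$$
This is possible because $G_m/\tau\to\sqrt{1-\eta}$ as $\tau\to\infty$, while the probability tends to zero. Let $\sigma=\tau\tan r/d$ as in Lemma 1.

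*Perimeter in a Gaussian window.* Let $\widehat E_l\subset\mathbb R^{d+1}$ be the cone over $E_l$. For $x\in\mathbb S^d$ define
$$A_l(x)=\{z:x+\sigma z\in\widehat E_l\},\qquad p_l(x)=\gamma(A_l(x)).$$
Let $X$ have law $\mu$, let $Y=X+\sigma Z$, and let $g(|y|)$ be the density of $Y$. Integration in polar coordinates gives
$$\int P_\gamma(A_l(x))\,d\mu(x)=\sigma\int_{\partial^*\widehat E_l}g(|y|)\,d\mathcal H^d(y)=\sigma P(E_l)\,\mathbb E|Y|^{-1}\le\sigma P(E_l).$$
The last step holds because $|y|^{-1}$ is superharmonic in $\mathbb R^{d+1}$. With $t(x)=\sum_lp_l(x)\mathbf 1\{p_l(x)\le1/M\}$, Lemma 2 yields
$$\sigma\sum_lP(E_l)\ge\sqrt2\,G_m\Big(\int t\,d\mu-\eta\Big). \tag{3}$$

*Small cells look small in most windows.* We have
$$p_l(x)=\int_{E_l}K(\langle x,y\rangle)\,d\mu(y),\qquad K(s)\propto\int_0^\infty \rho^d e^{-(\rho^2-2\rho s+1)/(2\sigma^2)}\,d\rho .$$
The function $K$ is increasing, and $\int p_l\,d\mu=\mu(E_l)$.

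Suppose $v\le\mu(E_l)\le2v$. By Markov's inequality, $B_l=\{p_l>1/M\}$ has measure at most $2Mv$. Rearrangement bounds $\int_{B_l}p_l\,d\mu$ by the corresponding integral for concentric caps of measures $2v$ and $2Mv$. By symmetry of the kernel, this is $2v$ times the probability that the direction of $U+\sigma Z$ lies in the larger cap.

By Lemma 1(a), the larger cap is $\{\xi\le\log(2M)+o(1)\}$. By Lemma 1(b) and (2), the probability is eventually below $\eta$. Hence $\int_{B_l}p_l\,d\mu\le2\eta\,\mu(E_l)$, and
$$\int t\,d\mu\ge(1-2\eta)(\theta-v).$$

Insert this in (3) and use $\tau/\sigma=d\cot r\sim\varphi(v)$. We obtain
$$\sum_lP(E_l)\ge\big(\sqrt2\,\theta-O(\eta)-o(1)\big)\varphi(v).$$
Since $\eta$ is arbitrary, the theorem follows. $\square$

We next show that the bound is attained for every $\theta$. The construction starts from random Voronoi cells, whose mean surface area is classical in the Euclidean setting [13]. We then correct their volumes exactly, at negligible cost.

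**Theorem 2.** *Fix $0<\eta<1/4$ and put $m=\lceil1/\eta\rceil$. If $d$ and $k$ are large enough in terms of $\eta$, the following hold with $\varphi=\varphi(1/k)$.*

*(a) There is a partition of $\mathbb S^d$ into $k$ elementary cells of measure $1/k$ with $\sum_lP(E_l)\le(\sqrt2+\eta)\varphi$.*

*(b) For every $\theta\in[0,1-2\eta]$ there is a partition into $k$ elementary cells with $\sum_lP(E_l)\le(\sqrt2\theta+5\eta)\varphi$. It has $\lfloor\theta k\rfloor$ cells of measure $1/k$ and $m$ large cells with measure in $[\eta/m,1/m]$. Each remaining cell is tiny, meaning that*
$$\mu(E_l)\le\eta/k,\qquad P(E_l)/\mu(E_l)\le(1+2\eta)\varphi .$$

**Proof:** All asymptotic notation refers to $\min\{d,k\}\to\infty$.

*Random Voronoi cells.* Take $N$ independent uniform centers $c_j$, with Voronoi cells $V_j$. Let $F(r)$ be the measure of a cap of radius $r$. Seen from a fixed point, the centers have independent distances with density $F'$, and independent uniform directions $u_j$.

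The gradient of $\mathrm{dist}(\cdot,c_1)-\mathrm{dist}(\cdot,c_2)$ has length $|u_1-u_2|$, whose mean is at most $\sqrt2$. The coarea formula at level zero, with Fatou's lemma, gives
$$\begin{aligned}
\mathbb E\sum_jP(V_j)&\le\sqrt2\,N(N-1)\int_0^\pi F'(r)^2(1-F(r))^{N-2}\,dr\\
&=\sqrt2\,N\int_0^1I(t)(N-1)(1-t)^{N-2}\,dt\ \le\ \sqrt2\,\varphi(1/N).
\end{aligned}\tag{4}$$
The last step is Jensen's inequality, since the density $(N-1)(1-t)^{N-2}$ has mean $1/N$.

Two independent uniform points can both lie in $V_1$ only if the two caps centered at them and passing through $c_1$ contain no other center. The measures $a,b$ of these caps are independent and uniform on $[0,1]$. So the cell containing a given point has expected measure
$$N\,\mathbb E\mu(V_1)^2\le N\,\mathbb E(1-\max\{a,b\})^{N-1}=\frac2{N+1}.$$
Take $N=Lk$ with an integer $L>2$. A given point then lies in a cell of measure above $1/k$ with probability at most $2/L$.

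Keep the cells of measure at most $1/k$. Subdivide the remaining region with an independent tessellation, keep its intersections with the cells of measure at most $1/k$, and repeat. Stop when the remainder has measure at most $1/k$, and keep it as one piece.

After $i$ rounds the remainder has expected measure at most $(2/L)^i$. By rotation invariance and (4), the expected total perimeter is at most $\sqrt2\varphi(1/(Lk))/(1-2/L)$. Let $L\to\infty$ slowly and use Lemma 1(a). We obtain an elementary partition $(F_j)$ with
$$\mu(F_j)\le1/k,\qquad\sum_jP(F_j)\le(\sqrt2+o(1))\varphi. \tag{5}$$

*Slices are cheap.* Choose a uniform pole $e$ and let $h=\mathrm{dist}(\cdot,e)$. Apply the divergence theorem to $\nabla h$ on $F_j\cap\{h<t\}$. It shows that every slice $F_j\cap\{h=t\}$ has normalized area at most
$$b_j=\frac1{|\mathbb S^d|}\int_{\partial^*F_j}|\langle\nu,\nabla h\rangle|\,d\mathcal H^{d-1}+\int_{F_j}|\Delta h|\,d\mu .$$
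At a fixed point, $\mathbb E|\langle\nu,\nabla h\rangle|\le d^{-1/2}$ and $\mathbb E|\Delta h|=2I(1/2)\le\sqrt d$. Therefore
$$\mathbb E\sum_jb_j\le d^{-1/2}\sum_jP(F_j)+\sqrt d=o(\varphi). \tag{6}$$

Order the points of the sphere first by the index $j$ and then by $h$. Split this order into $k$ consecutive blocks of measure $1/k$. Each $F_j$ is sliced at most once, so (5) and (6) prove (a).

*Tiny cells.* Put $\varphi'=\varphi(\eta/k)\sim\varphi$. Suppose $W$ is a union of fewer than $k$ caps of measure $\eta/k$. Then $\mu(W)\le\eta$ and $P(W)\le\eta\varphi'$. For a uniformly placed cap $H$ of the same measure,
$$\frac{\mathbb EP(H\setminus W)}{\mathbb E\mu(H\setminus W)}\le\varphi'+\frac{P(W)}{1-\mu(W)}\le\frac{\varphi'}{1-\eta}\le(1+2\eta)\varphi .$$
Thus some $H\setminus W$ is a tiny cell of positive measure. Construct $k-\lfloor\theta k\rfloor-m$ tiny cells successively in this way, and let $W$ be their union. Their perimeters sum to at most $\frac32\eta\varphi$.

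*Assembly.* Let $Q$ be the cap of measure $\theta+\eta$ around the random pole $e$. Order $Q\setminus W$ by $(j,h)$, and take its first $\lfloor\theta k\rfloor$ blocks of measure $1/k$. The unassigned part of the sphere has measure at least $\eta$. Split it into $m$ equal parts along level sets of $h$.

Every interface lies in one of the following: the boundary of a tiny cell, $Q\cap\bigcup_j\partial F_j$, one slice of each $F_j$, or one of $m$ level sets of $h$, counting $\partial Q$. The expected total perimeter is thus at most
$$3\eta\varphi+(\theta+\eta)\sum_jP(F_j)+2\,\mathbb E\sum_jb_j+m\sqrt d .$$
By (5), (6) and Lemma 1(a), this is eventually at most $(\sqrt2\theta+5\eta)\varphi$. $\square$

Theorems 1 and 2(a) show that the least total perimeter of $k$ equal cells on $\mathbb S^d$ is $(\sqrt2+o(1))\,kI(1/k)$ as $\min\{d,k\}\to\infty$.

**Kelvin's problem in high dimension:** Consider a locally finite partition of $\mathbb R^d$ into sets $E_l$ of locally finite perimeter. Its *surface density* is
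$$\liminf_{\rho\to\infty}\ (2\rho)^{-d}\sum_l\mathcal H^{d-1}\big(\partial^*E_l\cap(-\rho,\rho)^d\big).$$
For a tiling by lattice translates of a bounded cell of unit volume, this is the surface area of the cell. Recall that $s_d=d\,\omega_d^{1/d}$.

**Theorem 3.** *For every $\delta>0$ and all sufficiently large $d$:*

*(a) Every such partition into cells of volume at most one has surface density at least $(\sqrt2-\delta)s_d$.*

*(b) Some lattice of covolume one has a Voronoi cell of surface area at most $(\sqrt2+\delta)s_d$.*

*Hence the infimum of the surface density over partitions into unit volumes is $(2+o(1))\sqrt{\pi ed}$.*

**Proof:** (a) Fix $d\ge N_0$ from Theorem 1. Restrict the partition to a large cube and repeat it periodically. For a suitable cube this increases the surface density arbitrarily little. We may therefore assume that the partition is periodic, with surface density $\alpha$.

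Choose finitely many disjoint small caps covering all but $\eta$ of $\mathbb S^d$. Take them so small that the exponential maps distort volumes and hypersurface areas by factors at most $1+\eta$. Scale the partition by $t$, and transfer the relevant part of it to each cap. Let the rest of the sphere be one cell.

The transferred cells have measure at most $v=(1+\eta)t^d/|\mathbb S^d|$. As $t\to0$, the total perimeter is at most $((1+\eta)^2\alpha+o(1))/t$, while $\varphi(v)\sim s_d/((1+\eta)^{1/d}t)$. Apply Theorem 1 with $\theta\ge1-\eta$, and let $t\to0$ and then $\eta\to0$.

(b) Let $\mathcal L$ be a Haar-random lattice of covolume one, and let $\mathcal V$ be its Voronoi cell. Siegel's theorem [14] states that
$$\mathbb E\sum_{y\in\mathcal L\setminus\{0\}}f(y)=\int_{\mathbb R^d} f$$
for nonnegative integrable $f$. Put $R=\omega_d^{-1/d}$, so that $s_d=d/R$. With probability at least $1-2^{-d}$, all nonzero lattice vectors have length at least $R/2$.

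For a ball $B_\rho$ of volume $b$, the count $|\mathcal L\cap(x+B_\rho)|$ has mean $b$ over $x\in\mathcal V$. By Siegel's theorem its expected second moment is $b+b^2$. The count vanishes on $\mathcal V\setminus B_\rho$, so Chebyshev's inequality gives
$$\mathbb E|\mathcal V\setminus B_\rho|\le1/b. \tag{7}$$

Fix $0<t<\sqrt2$, and then $a>1$ with $t^2(a^2-t^2/4)<1$. The facet belonging to a lattice vector $y$ lies in a hyperplane at distance $|y|/2$ from the origin. We bound three parts that together cover $\partial\mathcal V$.

1. *Facets with $|y|\ge tR$.* Since $\int_{\partial\mathcal V}\langle x,\nu\rangle=d$, their total area is at most $(2/t)s_d$.

2. *The other facets, inside $B_{aR}$.* Each such part lies in a $(d-1)$-ball of radius $(a^2R^2-|y|^2/4)^{1/2}$. By Siegel's theorem their expected total area is at most
$$d\,\omega_{d-1}R^{d-1}\int_0^t\big(s^2(a^2-s^2/4)\big)^{(d-1)/2}ds .$$
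The integrand is increasing and $\omega_{d-1}R^{d-1}\le s_d$, so this is $o(s_d)$.

3. *The part outside $B_{aR}$.* Call its area $A$. On the event above, the cone from the origin over this part has volume at least $AR/(4d)$. At least half of this cone lies outside $B_\rho$, where $\rho=2^{-1/d}aR$. Hence $A\le8s_d|\mathcal V\setminus B_\rho|$. By (7), the last volume has mean at most $2a^{-d}$.

Markov's inequality now gives a lattice with surface area at most $(2/t+o(1))s_d$. Take $t$ close to $\sqrt2$. $\square$

Thus arbitrary curved or disconnected cells gain nothing at leading order over translates of one convex polytope. Part (a) also raises the isoperimetric lower bound for the $\mathbb Z^d$-tiles of [9, 10] by the factor $\sqrt2-o(1)$.

## 4 The Price of Balance for the $k$-Cut Problem

We now return to the graphs of Section 2.1. Put
$$\kappa_d=\frac{\omega_{d-1}}{(d+1)|\mathbb S^d|}.$$
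The next lemma is a spherical version of the consistency results of [4]. We include a proof for completeness.

**Lemma 3.** *Fix $d$ and assume (1). Almost surely the following hold.*

*(a) Let $C_n\subset V$ be nonempty sets, given for infinitely many $n$, with $\mathrm{cut}(C_n,\overline{C_n})=O(n\varepsilon^{d+1}|C_n|)$. Then there are a subsequence and a set $E$ with*
$$\frac{|C_n|}n\to\mu(E)>0,\qquad\liminf\frac{\mathrm{cut}(C_n,\overline{C_n})}{n^2\varepsilon^{d+1}}\ge\kappa_dP(E).$$
*If this is applied to all clusters of a sequence of $k$-partitions, the limit sets form a partition.*

*(b) If $E$ is elementary and $C_n=V\cap E$, then $|C_n|/n\to\mu(E)$, and the upper limit of the same quotient is at most $\kappa_dP(E)$.*

**Proof:** Choose $\alpha_n\to0$ so slowly that $n(\alpha\varepsilon)^d/\log n\to\infty$. The Voronoi cells of a maximal net divide the sphere into boxes of diameter at most $\alpha\varepsilon$ and measure at least $c_d(\alpha\varepsilon)^d$. By Chernoff's bound and the Borel–Cantelli lemma, almost surely every box $Q$ contains $(1+o(1))n\mu(Q)$ points, uniformly in $Q$.

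For $C\subset V$, let $u(x)$ be the fraction of the sample points in the box of $x$ that belong to $C$. Define
$$J_\varepsilon(u)=\varepsilon^{-d-1}\!\!\iint\limits_{\mathrm{dist}(x,y)\le\varepsilon}\!\!u(x)(1-u(y)),\qquad H_\varepsilon(u)=\frac{\varepsilon^{-d-1}}2\!\!\iint\limits_{\mathrm{dist}(x,y)\le\varepsilon}\!\!|u(x)-u(y)|,$$
with integrals taken against $\mu\otimes\mu$. Then $H_\varepsilon\le J_\varepsilon$, $\ |C|/n=(1+o(1))\int u$, and
$$(1-o(1))J_{(1-2\alpha)\varepsilon}(u)\le\frac{\mathrm{cut}(C,\overline C)}{n^2\varepsilon^{d+1}}\le(1+o(1))J_{(1+2\alpha)\varepsilon}(u). \tag{8}$$

For (a), let $J=J_{(1-2\alpha)\varepsilon}(u)$, so that $J=O(\int u)$. Let $g$ be the convolution of $u$ with a standard rotation-invariant mollifier of radius $\varepsilon/2$. Then
$$\int|\nabla g|=O(J),\qquad\int|g-u|+\int u(1-g)=O(\varepsilon J).$$
By compactness in $BV$, a subsequence of the functions $u$ converges in $L^1$. By the second estimate, the limit is an indicator $\mathbf 1_E$. For a partition the functions $u$ sum to one, and so do their limits.

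Suppose $a=\int u\to0$. Since $\int u(1-g)=o(a)$ and $\int g=a$, the sets $\{g>t\}$ with $1/4<t<1/2$ have measure between $a/2$ and $4a$. The coarea formula gives $\int|\nabla g|\ge I(a/2)/4$, which contradicts $J=O(a)$. Hence $\mu(E)>0$.

Convolution with a fixed smooth rotation-invariant probability kernel $\psi$ is an average of rotations, so it does not increase $H_\varepsilon$. Also $\psi*u\to\psi*\mathbf 1_E$ in $C^2$. Taylor expansion gives
$$\liminf J\ge\kappa_d\int|\nabla(\psi*\mathbf 1_E)|\,d\mu.$$
Let $\psi$ concentrate and use lower semicontinuity of total variation.

For (b), $u$ differs from $\mathbf 1_E$ on a set of measure $O(\alpha\varepsilon)$. Replacing $u$ by $\mathbf 1_E$ therefore changes the right side of (8) by $O(\alpha)$. Finally,
$$J_\varepsilon(\mathbf 1_E)=H_\varepsilon(\mathbf 1_E)\le(1+o(1))\kappa_dP(E).$$
This follows by approximating $\mathbf 1_E$ with smooth functions, integrating their gradients along geodesics, and using invariance of the geodesic flow. $\square$

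For $\Lambda>1$, let $\theta_\Lambda$ be the fraction of vertices that lie in clusters of size at most $\Lambda n/k$. Put
$$\mathcal B=\kappa_d\,n\,\varepsilon^{d+1}\varphi(1/k).$$

**Theorem 4.** *For every $\delta\in(0,1)$ and $\Lambda>1$ there is $N_1$ with the following property. Fix $d,k\ge N_1$ and assume (1). Almost surely, for all large $n$, the Asymmetric Ratio Cheeger Cut satisfies:*

*(a) Every $k$-partition has $\mathrm{BCut}\ge\big(1+(\sqrt2-1)\theta_\Lambda-\delta\big)\mathcal B$.*

*(b) For every $\theta\in[0,1]$, some $k$-partition has $|\theta_\Lambda-\theta|\le\delta$ and $\mathrm{BCut}\le\big(1+(\sqrt2-1)\theta+\delta\big)\mathcal B$.*

*(c) Every optimal $k$-partition has $\theta_\Lambda\le5\delta$.*

**Proof:** Write $\varphi=\varphi(1/k)$. For a $k$-partition of the sphere, put
$$\mathcal E=\sum_l\frac{P(E_l)}{\min\{(k-1)\mu(E_l),\,1-\mu(E_l)\}},\qquad v_l=k\mu(E_l).$$

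(a) The $l$-th denominator is at most $\min\{v_l,1\}$. If $v_l<1$, isoperimetry gives $P(E_l)/v_l\ge\varphi/k$. Therefore
$$\mathcal E\ge\sum_lP(E_l)+\sum_{v_l<1}\frac{P(E_l)}{v_l}(1-v_l)\ge\sum_lP(E_l)+\frac\varphi k\sum_l(1-v_l)_+ . \tag{9}$$

Let $\Lambda'=\max\{\Lambda,4/\delta\}$, and let $\theta'$ be the total measure of the cells with $v_l\le\Lambda'$. At most $k/\Lambda'$ cells are larger, so
$$\frac1k\sum_l(1-v_l)_+=1-\frac1k\sum_l\min\{v_l,1\}\ge1-\theta'-\frac\delta4 .$$
Theorem 1 with $v=\Lambda'/k$, together with Lemma 1(a), gives $\sum_lP(E_l)\ge(\sqrt2\theta'-\delta/4)\varphi$ when $N_1$ is large. Thus
$$\mathcal E\ge\big(1+(\sqrt2-1)\theta'-\delta/2\big)\varphi. \tag{10}$$

Suppose (a) fails for infinitely many $n$. Since $\hat S(C)\le k|C|$, Lemma 3(a) applies to every cluster of the offending partitions. Along a subsequence, the limit partition satisfies $\theta'\ge\limsup\theta_\Lambda$ and $\liminf\mathrm{BCut}/\mathcal B\ge\mathcal E/\varphi$. This contradicts (10).

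(b) Take $\eta$ much smaller than $\delta$. It suffices to treat a finite $\eta$-net of values $\theta\in[0,1-2\eta]$. Use the partition of Theorem 2(b).

For large $k$, the large cells and the cells of measure $1/k$ have denominator at least $1-\eta$. There are at most $(1-\theta)k$ tiny cells, and each contributes at most $(1+2\eta)\varphi/(k-1)$. Hence
$$\frac{\mathcal E}\varphi\le\frac{\sqrt2\theta+5\eta}{1-\eta}+(1-\theta)(1+2\eta)\frac k{k-1}=1+(\sqrt2-1)\theta+O(\eta).$$
The large cells have measure above $\Lambda/k$. All other cells have measure at most $1/k$, and their total measure lies between $\theta-1/k$ and $\theta+\eta$. Lemma 3(b) transfers this partition to the graph.

(c) Compare (a) with (b) at $\theta=0$. This gives $(\sqrt2-1)\theta_\Lambda\le2\delta$. $\square$

The imbalance comes from the criterion itself. In fact, on these graphs the continuous relaxations have almost the same value as the combinatorial problem. The relaxations in [2, 3] minimize $\sum_l\mathrm{TV}(F_l)/S(F_l)$, where $\mathrm{TV}$ and $S$ are the Lovász extensions of the cut and of $\hat S$. Their feasible sets consist of nonnegative $n\times k$ matrices and contain all indicator matrices of $k$-partitions.

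**Corollary 1.** *In the setting of Theorem 4, the relaxation of [2], and that of [3] with any set of membership constraints, have optimal value in $[\mathcal B,(1+\delta)\mathcal B]$. Every partition with all clusters of size at most $\Lambda n/k$ has value at least $(\sqrt2-\delta)\mathcal B$.*

**Proof:** Only the lower bound on the relaxations is not contained in Theorem 4. By the level-set formula for Lovász extensions, each of the $k$ ratios is at least $\min_C\mathrm{cut}(C,\overline C)/\hat S(C)$, taken over nonempty proper subsets $C$. This minimum is $O(n\varepsilon^{d+1})$ by Theorem 4(b). So Lemma 3(a) applies to a minimizing $C$ and to its complement.

Since $\varphi$ is decreasing and $I(v)=I(1-v)$, for every $v\in(0,1)$ we have
$$\frac{I(v)}{\min\{(k-1)v,\,1-v\}}\ge\frac{\varphi(1/k)}{k-1}.$$
The lower limit of the relaxed value divided by $\mathcal B$ is therefore at least $k/(k-1)>1$. $\square$

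The other two criteria pay the same factor for nearly equal sizes.

**Corollary 2.** *For every $\delta\in(0,1)$, all sufficiently large $d$ and $k$, and under (1), the following holds almost surely for all large $n$. The optimal Ratio Cut and Ratio Cheeger Cut lie in $[(1-\delta)k\mathcal B,(1+\delta)k\mathcal B]$. If all clusters are required to have size at most $(1+\delta)n/k$, the optimal values lie in $[(\sqrt2-3\delta)k\mathcal B,(\sqrt2+\delta)k\mathcal B]$.*

**Proof:** By Lemma 3 it suffices to treat partitions of the sphere. The Ratio Cheeger Cut is at least the Ratio Cut, with equality when all cells have measure at most $1/2$.

For any fixed $L$, at least $(1-1/L)k$ cells have measure at most $L/k$. Each has ratio at least $\varphi(L/k)\sim\varphi$, which gives the first lower bound. For the matching upper bound, use Theorem 2(b) with $\theta=0$. The tiny cells contribute at most $(1+2\eta)k\varphi$, and the large cells contribute $O_\eta(\varphi)$.

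Under the size constraint, the Ratio Cut is at least $\frac k{1+\delta}\sum_lP(E_l)$. Theorem 1 with $v=2/k$ gives the second lower bound, and Theorem 2(a) gives the upper bound. $\square$

## 5 Conclusion

We proved that filling a high-dimensional sphere or Euclidean space with many equal cells costs asymptotically $\sqrt2$ times the isoperimetric bound. This determines the leading constant in Kelvin's problem as the dimension grows. For large uniform samples from the sphere, with $d$ and $k$ large, it also gives the asymptotic price of balance for the Asymmetric Ratio Cheeger Cut. The minimizers of that criterion are then far from balanced, so balance has to be imposed by a constraint or a stronger penalty.

Our thresholds for $d$ and $k$ are not explicit, and the results do not address Kelvin's problem in a fixed small dimension. For the Ratio Cut we showed that optimal partitions cannot have nearly equal sizes, but we did not prove the stronger degeneracy of Theorem 4(c).
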